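\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\LL}{\mathcal L}
\newcommand{\FF}{\mathcal F}
\DeclareMathOperator{\defect}{def}
\DeclareMathOperator{\val}{val}

\title{The Satisfiability of Proportionality Notions in\\ Approval-Based Multiwinner Voting Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Research on approval-based multiwinner voting has produced ever stronger proportionality notions that can be satisfied in every election. Dong and Peters recently proposed axioms for such notions, which makes it possible to ask about all reasonable notions at once. Is there a strongest one that is always satisfiable? Can one tell which ones are?

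We answer both questions negatively. We study \emph{pattern notions}, which strengthen PJR+ by forbidding finitely many patterns of representation among the supporters of a single unelected candidate. They satisfy every axiom in the Dong--Peters characterization of PJR+ other than merge-proofness, and each can be verified in polynomial time. Our main technical result characterizes the lists of patterns that can be forbidden at some fixed fraction of the Hare quota below one. It has two consequences. Firstly, there are arbitrarily many always satisfiable pattern notions that are pairwise incompatible, and each of them is incompatible with EJR+. Secondly, using the undecidability of subgroup tests due to Bowen, Chapman, Lubotzky, and Vidick, we prove that no algorithm decides whether a pattern notion is always satisfiable, or whether two always satisfiable pattern notions are compatible. Satisfiability remains undecidable for refinements of EJR+ if groups may complain upon exactly reaching the Droop quota.
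\end{abstract}

\section{Introduction}

In \emph{approval-based multiwinner voting}, voters name the candidates they approve, and a committee of fixed size is elected. The committee is usually meant to represent the voters proportionally. This goal is formalized by \emph{proportionality notions}, which specify when a group of voters has a justified complaint. A notion can only be demanded of a voting rule if it is \emph{satisfiable}, by which we mean that every election has a committee without a justified complaint.

Much of the field can be read as a search for the strongest satisfiable notion. It has led from justified representation and its extensions \citep{ABC17,SEL17} through PJR+ and EJR+ \citep{BP23} to core+, whose satisfiability was recently proved by \citet{BGP26}. There has been no need to choose among these notions, since core+ implies all of them. One may therefore hope that all reasonable satisfiable notions can be met together, or at least that there is a usable criterion for satisfiability.

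\citet{DP26} supply the language in which these hopes can be stated. They regard a notion as a set-valued rule and impose axioms on it. For instance, additional approvals for winners should not create a complaint, a complaint should depend only on the ballots of those who raise it, and on party lists the notion should agree with lower quota. Adding either an axiom called merge-proofness or two axioms about individual voters, they obtain exactly PJR+ or EJR+. Without these additions their axioms describe a large class of notions. We ask: \emph{which notions in this class are satisfiable, and is there a strongest one?}

\subsection{Our Contribution}

We show that there is no strongest one, and that no algorithmic criterion for satisfiability exists.

In Section~\ref{sec:model} we define \emph{pattern notions}. A pattern notion is given by a finite list of connected multigraphs and a rate $\theta\le1$. It requires PJR+. In addition, it lets $3\theta n/k$ supporters of an unelected candidate complain if the winners they approve, at most two each, are arranged as in one of the multigraphs. Pattern notions satisfy all axioms in the characterization of PJR+ other than merge-proofness.

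At rate $1$, every pattern notion follows from EJR+. In Section~\ref{sec:transfer} we determine when the rate can be lowered (Theorem~\ref{thm:transfer}). This is possible if and only if the listed multigraphs cannot be fitted together, even approximately, as the vertex neighborhoods of a system of triples. The substantial direction is an existence theorem for all elections. It rests on a potential function that rewards giving up a seat whose supporters are unable to claim it back.

In Section~\ref{sec:incompatible} we deduce that there are arbitrarily many satisfiable pattern notions that contradict each other and EJR+ (Theorem~\ref{thm:incompatible}). So no voting rule, and no finite collection of rules, accounts for all satisfiable notions in the class.

In Section~\ref{sec:undecidable} we prove our main result, that satisfiability of pattern notions is undecidable (Theorem~\ref{thm:main}). This is not a matter of ties: the lowest rate at which a list is satisfiable cannot even be approximated to a given precision. This section relies on a theorem from the recent refutation of the Aldous--Lyons conjecture \citep{BCLV24,BCV24}. Finally, we show that satisfiability is also undecidable for refinements of EJR+ (Theorem~\ref{thm:droop}). That last result does depend on groups that exactly reach the Droop quota.

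\subsection{Related Work}

\paragraph{Proportionality in Multiwinner Voting.}
The closest work is that of \citet{DP26}, from whom we take the framework and the axioms. Satisfiability has usually been proved one notion at a time. We use two standard tools from such proofs: the swap argument for Proportional Approval Voting \citep{ABC17} and payment systems \citep{PS20}. \citet{CE25} lower the quota of known notions from Hare to Droop. For ranked ballots, \citet{AGL26} prove that two incomparable notions can be satisfied together. In fair division, \citet{BF22} study the analogous question of whether one feasible share can dominate all others.

\paragraph{Computer-Aided Social Choice.}
Impossibility theorems are often found by searching small instances \citep{TL09,Pet18}. Our results imply that, for pattern notions, there is no computable bound on how far such a search has to go.

\paragraph{Undecidability of Local Constraints.}
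That local constraints can encode computation is a classical idea, known for tilings \citep{Ber66} and for graphs with prescribed neighborhoods \citep{Bul73}. \citet{HN11} prove undecidability for density inequalities in graphs. We need a version that tolerates a computable fraction of errors. It is provided by \citet{BCLV24} and \citet{BCV24}, who build on $\mathrm{MIP}^*=\mathrm{RE}$ \citep{JNVWY20}. Our contribution is the passage from such constraints to elections.

\section{Approval-Based Multiwinner Voting}\label{sec:model}

We first recall the setting and the axioms, and then introduce the notions studied in this paper.

\subsection{Notation and Definitions}

An \emph{instance} $\mathcal I=(N,A,C,k)$ consists of $n$ voters $N$, candidates $C$, a possibly empty ballot $A_i\subseteq C$ for each voter $i$, and a committee size $1\le k\le|C|$. A \emph{committee} is a set of $k$ candidates. The \emph{supporters} of $c$ are $N_c=\{i:c\in A_i\}$. When a set $W\subseteq C$ of any size is fixed, we call its members \emph{winners}, call the other candidates \emph{losers}, and write $u_i=|A_i\cap W|$.

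We measure groups in Hare quotas. Each voter has \emph{weight} $k/n$, so a group $N'$ weighs $\mu(N')=|N'|k/n$. For a function $g$ on the voters, we write $\mu(g)=\frac kn\sum_i g_i$. Ballots with rational weights summing to $k$ can be realized by an instance, and we describe instances in this way.

A \emph{proportionality notion} $f$ assigns to each instance a set of committees, which it \emph{accepts}. It is \emph{satisfiable} if this set is never empty. Two notions are \emph{compatible} if their intersection is satisfiable.

\begin{definition}[\citealp{BP23}]
A committee $W$ satisfies \emph{PJR+} if, for every loser $c$, integer $\ell\ge1$, and group $N'\subseteq N_c$ with $\mu(N')\ge\ell$, at least $\ell$ winners are approved by some member of $N'$. It satisfies \emph{EJR+} if every such group has a member with $u_i\ge\ell$.
\end{definition}

We use the following axioms of \citet{DP26}.
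\begin{itemize}
\item \emph{Monotonicity.} An accepted committee stays accepted when voters add approvals for winners.
\item \emph{Strong independence of losers.} A committee $W$ is accepted if and only if, for each loser $c$, it is accepted in the instance restricted to $W\cup\{c\}$.
\item \emph{Robustness to fully satisfied voters.} An accepted committee $W$ stays accepted when some voters replace $A_i$ by a subset of $A_i\cap W$.
\item \emph{Lower quota extension.} Suppose that $C$ is partitioned into parties and every ballot is a party. Then exactly those committees are accepted that give each party $C_x$, with voters $N_x$, at least $\min(|C_x|,\lfloor\mu(N_x)\rfloor)$ seats.
\item \emph{Cohesiveness-based witnesses.} Certain non-empty groups are designated as witnesses, and a committee is rejected exactly if it has one. The members of a witness approve a common loser. Being a witness is preserved by \emph{local embeddings} into instances with the same $n$ and $k$. Such an embedding renames the group's members, the winners, and the candidates approved within the group. It maps committee onto committee and preserves which members approve which of these candidates.
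\end{itemize}
Witnesses are \emph{merge-proof} if they remain witnesses when members adopt approvals of other members. \citet{DP26} show that PJR+ is the only monotone lower quota extension with cohesiveness-based, merge-proof witnesses.

\subsection{Pattern Notions}

A \emph{list} $\LL$ is a finite set of connected loopless multigraphs, called \emph{patterns}. Each pattern has at least three vertices, and all have the same number $D\ge2$ of edges. A \emph{copy} of a pattern is an isomorphic multigraph whose vertices may be candidates or any other objects.

\begin{definition}[Claims and Pattern Notions]
Let $\LL$ be a list, $0<\theta\le1$, and $W\subseteq C$. A \emph{$\theta$-claim against $W$} consists of a loser $c$, a copy $G$ of a pattern, and shares $s_{ie}\ge0$ for voters $i$ and edges $e$ of $G$, such that
\begin{enumerate}
\item[(i)] $\sum_e s_{ie}\le1$ for every voter $i$;
\item[(ii)] if $s_{ie}>0$ and $e$ has ends $x,y$, then $c\in A_i$ and $A_i\cap W\subseteq\{x,y\}$;
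\item[(iii)] $\frac kn\sum_i s_{ie}=3\theta/D$ for every edge $e$.
\end{enumerate}
Voters with a positive share are \emph{claimants}. For a rational \emph{rate} $\theta\in[\frac23,1]$, the \emph{pattern notion} $f_{\LL,\theta}$ accepts the committees that satisfy PJR+ and admit no $\theta$-claim.
\end{definition}

\begin{example}\label{ex:path}
Let $\LL$ consist of the path $x$--$z$--$y$. A claim is made by $3\theta$ quotas of supporters of a loser, split into two halves. One half approves no winners other than $x$ and $z$, and the other half approves no winners other than $y$ and $z$.
\end{example}

Three facts follow directly from the definition. Shares can be scaled down, so lowering the rate strengthens the notion. A claim against $W$ is also a claim against every subset of $W$. The claimants of a $1$-claim violate EJR+ with $\ell=3$, so $f_{\LL,1}$ is satisfiable.

\begin{proposition}\label{prop:axioms}
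Every pattern notion satisfies the five axioms listed above and is invariant under replicating the electorate. Each fixed pattern notion can be verified in polynomial time.
\end{proposition}

\begin{proof}
PJR+ has all of these properties (see \citealp{BP23,DP26}), so it suffices to consider claims.

Suppose that voters add approvals for winners, or shrink their ballots to sets of winners. A claim that exists after the change also existed before it. This gives monotonicity and robustness. A claim involves only $W$ and one loser, which gives strong independence of losers. As witnesses, we take the groups violating PJR+ and the sets of claimants. They approve a common loser, and a local embedding turns a claim into a claim.

On a party-list instance, all claimants approve the same winners, and these winners are ends of every edge of $G$. Since $G$ is connected and has at least three vertices, there is at most one such winner. The party thus has an unelected candidate, at most one seat, and weight at least $3\theta\ge2$. This violates lower quota. Hence claims exclude no committee that satisfies lower quota.

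For replication, give every copy of a voter her shares, or conversely average the shares of her copies. For verification, try all losers, all patterns, and all ways to identify pattern vertices with winners, of which there are at most $(k+1)^{D+1}$. In each case, (i)--(iii) is a linear program.
\end{proof}

\section{Characterizing the Lists Satisfiable Below the Quota}\label{sec:transfer}

In this section, we determine for which lists the rate can be lowered below $1$.

\subsection{The Defect of a List}

A \emph{triple system} is a finite non-empty set of vertices with a multiset of three-element subsets. The \emph{degree} of a vertex $w$ is the number of triples containing it, counted with multiplicity. Its \emph{link} is the multigraph formed by one edge $xy$ for each triple $\{w,x,y\}$. Given a list $\LL$, a vertex is \emph{good} if its link is a copy of a pattern, and \emph{bad} otherwise. A triple system without bad vertices is \emph{perfect}.

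\begin{definition}[Defect]
The \emph{defect} $\defect(\LL)$ is the infimum of the fraction of bad vertices over all triple systems in which every degree is at most $3D$.
\end{definition}

\begin{theorem}\label{thm:transfer}
Let $\LL$ be a list whose patterns have $D$ edges.
\begin{enumerate}
\item If $\defect(\LL)=0$, then $f_{\LL,\theta}$ is unsatisfiable at every rate $\theta<1$.
\item If $\defect(\LL)\ge\lambda>0$, then $f_{\LL,\theta}$ is satisfiable at every rate $\theta\ge1-\delta(\lambda,D)$, where
\[
\delta(\lambda,D)=\frac{\lambda}{3000\,(25D^3)^3}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Part 1]
Take a triple system with degrees at most $3D$ and $v$ vertices, of which $b\le(1-\theta)v/8$ are bad. By passing to disjoint copies, we may assume that $v\ge2/(1-\theta)$. The vertices are the candidates, and $k=v-1$. Each triple, counted with multiplicity, is a ballot of weight $3\theta/D$. Each bad vertex is a singleton ballot of weight $1$. The total weight is at most
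\[
\tfrac{\theta}{D}(Dv+3Db)+b\le\theta v+4b\le v-1,
\]
and we add empty ballots to reach $k$. Every committee omits one vertex. If this vertex is good, its link yields a claim. If it is bad, its singleton ballots violate PJR+.
\end{proof}

\subsection{Finding a Committee When the Defect Is Positive}

We first describe the idea behind Part 2. Suppose that we elect a candidate whenever it has a claim. Each voter takes part at most three times, so this overspends by a factor of at most $1/\theta$. Wherever it does overspend, almost all voters have used their three turns, and the ballots with exactly three winners form a triple system. As the defect is positive, many winners there have a bad link. We would like to unseat such a winner, because its supporters cannot claim it back.

The difficulty is that these supporters may join other voters in claims for other losers. We therefore record them as a \emph{reserve}. A reserve earns a reward as long as its members share winners with few other poorly represented voters. It will turn out that a claim using a rewarded voter must also use many voters with at most one winner, and that serving those voters is worth more than the reward.

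Fix an instance and set
\[
\beta=\frac1{D^2},\qquad \eta=\frac1{25D^3},\qquad \delta=\frac{\lambda\eta^3}{3000},\qquad \theta=1-\delta.
\]
It suffices to treat this value of $\theta$. Given $W$, a group $F$ is \emph{fit} if there is a copy $G$ of a pattern such that
\begin{equation}\label{eq:fit}
\mu(\{i\in F:A_i\cap W=\{x,y\}\})\ge 3j/D-\beta
\end{equation}
whenever $x$ and $y$ are joined by exactly $j\ge1$ edges of $G$. Otherwise $F$ is \emph{unfit}. Subsets of unfit groups are unfit.

A \emph{state} consists of a set $W\subseteq C$ of any size and a family $\FF$ of disjoint non-empty groups, called \emph{reserves}, subject to two conditions.
\begin{enumerate}
\item[(S1)] There are functions $\sigma_w\colon N\to[0,1]$ for $w\in W$ such that $\sigma_w$ vanishes outside $N_w$, $\mu(\sigma_w)=3\theta$, and $\sum_w\sigma_w(i)\le3$ for every voter $i$.
\item[(S2)] Every reserve is unfit, weighs at most $3+\eta$, and consists of voters with $u_i=2$.
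\end{enumerate}

For a voter $i$ in a reserve $F$, let
\[
d_i=\mu(\{i'\notin F: u_{i'}\le2\text{ and }A_i\cap A_{i'}\cap W\ne\emptyset\}),
\qquad \rho_i=\max(0,\,1-d_i/\eta).
\]
For all other voters, let $\rho_i=0$. A voter with $\rho_i>0$ is \emph{protected}. We will repeatedly use the following consequence.
\begin{enumerate}
\item[(P)] If a protected member of $F$ approves the winner $x$, then the supporters of $x$ outside $F$ with at most two winners weigh less than $\eta$. In particular, the protected supporters of any winner weigh at most $3+2\eta\le4$.
\end{enumerate}

Let $\varphi(0)=0$, $\varphi(1)=\frac54$, $\varphi(2)=\frac52$, and $\varphi(u)=\frac72$ for $u\ge3$. The \emph{potential} of a state is
\[
\Psi=\frac kn\sum_{i\in N}\varphi(u_i)-(3-4\delta)|W|+\sum_{F\in\FF}\val(F),
\qquad
\val(F)=\frac kn\sum_{i\in F}\rho_i-(3-\eta).
\]
There are finitely many states, and the empty one is among them. Fix a state $(W,\FF)$ of maximum potential.

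Deleting a reserve leaves $\rho$ unchanged on the other reserves. By maximality and (S2), every reserve therefore satisfies
\begin{equation}\label{eq:value}
0\le\val(F)\le2\eta,
\qquad\text{and hence}\qquad
\mu(\{i\in F:\rho_i=0\})\le2\eta.
\end{equation}
In the modifications below, we discard any reserve that is empty. This only raises the potential.

\begin{lemma}\label{lem:noclaim}
There is no $\theta$-claim against $W$.
\end{lemma}

\begin{proof}
Suppose that there is a claim with loser $c$ and multigraph $G$. Let $s_i=\sum_e s_{ie}$, so that $\mu(s)=3\theta$. Let $\zeta$ be the part of $\mu(s)$ that comes from voters with $u_i\le1$.

\textbf{Step 1: Electing $c$.}
Take any state with winner set $W$. Add $c$ to $W$ and remove its supporters from all reserves. The result is a state: claimants have at most two old winners, so we can take $\sigma_c=s$ in (S1).

For voters remaining in a reserve, $d_i$ does not increase, because the removed members now have three winners. Each supporter $i$ of $c$ contributes $\varphi(u_i+1)-\varphi(u_i)-\rho_i\ge0$ per unit of weight to the change of potential. Counting only the shares, the potential rises by at least
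\begin{equation}\label{eq:gain}
3\theta+\zeta/4-\mu(s\rho)-(3-4\delta)=\delta+\zeta/4-\mu(s\rho).
\end{equation}
By maximality, some claimant is therefore protected. Let $F$ be her reserve.

\textbf{Step 2: We have $\zeta\ge\beta/2$.}
Suppose that $\zeta<\beta/2$. Call a vertex of $G$ \emph{quiet} if it is a winner approved by a protected member of $F$. The claimant just found has two winners, and both are vertices of $G$. So a quiet vertex exists.

Let $x$ be quiet and joined to $y$ by $j\ge1$ edges. The shares on these edges weigh $3\theta j/D\ge3j/D-3\delta$. At most $\zeta$ of this comes from voters with at most one winner. The rest comes from voters whose winners are exactly $x$ and $y$, and by (P), less than $\eta$ of it comes from outside $F$. Thus the members of $F$ with winners $x$ and $y$ weigh at least
\[
3j/D-3\delta-\zeta-\eta\ \ge\ 3j/D-\beta\ >\ 2\eta.
\]
By \eqref{eq:value}, one of them is protected, so $y$ is quiet. Since $G$ is connected, all its vertices are quiet, and \eqref{eq:fit} holds for all adjacent pairs. Then $F$ is fit, contradicting (S2).

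\textbf{Step 3: A better state.}
The two winners of a protected claimant are adjacent in $G$. For each of the at most $D$ pairs that arise in this way, choose one such claimant and delete her reserve. By \eqref{eq:value}, this costs at most $2D\eta$. By (P), the claimants who are still protected weigh at most $\eta$ per pair, so now $\mu(s\rho)\le D\eta$. Next, elect $c$ as in Step 1. By \eqref{eq:gain}, the total change of potential is at least
\[
\delta+\frac\beta8-3D\eta=\delta+\frac1{8D^2}-\frac3{25D^2}>0,
\]
which contradicts maximality.
\end{proof}

For $T\subseteq W$, let $N(T)$ be the set of voters who approve a member of $T$.

\begin{lemma}\label{lem:hall}
Every $T\subseteq W$ satisfies $\mu(N(T))\ge|T|$.
\end{lemma}

\begin{proof}
Suppose that $\mu(N(T))<t$, where $t=|T|$. We construct a triple system on $T$ with too few bad vertices.

\textbf{Step 1: Regular voters.}
Fix functions $\sigma_w$ as in (S1), and let $\sigma_T=\sum_{w\in T}\sigma_w$. Then
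\begin{equation}\label{eq:slack}
\frac kn\sum_{i\in N(T)}(3-\sigma_T(i))<3t-3\theta t=3\delta t,
\end{equation}
and all summands are non-negative. In particular, the voters who approve one or two members of $T$ weigh less than $3\delta t$.

Call $i$ \emph{inner} if $A_i\cap W$ is a three-element subset of $T$. For $x\in T$, let $e(x)$ be the sum of $\frac kn(1-\sigma_x(i))$ over the inner supporters $i$ of $x$. These supporters weigh at most $3+e(x)$, and $\sum_x e(x)<3\delta t$ by \eqref{eq:slack}. Call $x$ \emph{overloaded} if $e(x)>\eta$. In that case, its inner supporters weigh at most $4e(x)/\eta$.

A voter is \emph{regular} if she is inner and approves no overloaded winner. She is \emph{irregular} if she lies in $N(T)$, has $u_i\le3$, and is not regular. By the bounds above, the irregular voters weigh at most $3\delta t+12\delta t/\eta\le15\delta t/\eta$.

For $w\in T$, let $F_w$ be the set of its regular supporters. Then $\mu(F_w)\le3+\eta\le4$. Let $\alpha(w)$ be the weight of its irregular supporters, and let
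\[
\gamma(w)=\frac kn\sum_{i\in F_w}\ \sum_{x\in A_i\cap W}\alpha(x).
\]
If a pair of voters is weighted by the product of their weights, then $\gamma(w)$ bounds the weight of the pairs in which a member of $F_w$ shares a winner with an irregular voter. Counting twice gives
\begin{equation}\label{eq:sums}
\sum_{w\in T}\alpha(w)\le\frac{45\delta t}\eta,
\qquad
\sum_{w\in T}\gamma(w)=3\sum_{x\in T}\mu(F_x)\alpha(x)\le\frac{540\delta t}{\eta}.
\end{equation}

\textbf{Step 2: Unseating a winner.}
Call $w\in T$ \emph{removable} if $F_w$ is unfit with respect to $W\setminus\{w\}$. For such a $w$, remove it from $W$, remove its supporters from all reserves, and add $F_w$ as a new reserve. This is again a state. Having one winner fewer and one reserve more changes the potential by $(3-4\delta)-(3-\eta)\ge\eta/2$. There are three sources of loss.
\begin{enumerate}
\item[(a)] \emph{Supporters of $w$ outside $F_w$.} Those with $u_i\ge4$ lose nothing. The others are irregular, and lose at most $\frac54$ in $\varphi$ and at most $1$ in $\rho$. The loss is at most $\frac94\alpha(w)$.

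\item[(b)] \emph{Members of $F_w$.} Each loses $1$ in $\varphi$ and gains at least $1-d_i/\eta$ in $\rho$, where $d_i$ refers to the new state. A voter counted in $d_i$ lies in $N(T)$ and had at most three winners before. She is not regular, because regular voters outside $F_w$ keep their three winners. Hence she is irregular, and the loss is at most $\gamma(w)/\eta$.

\item[(c)] \emph{Voters $i$ remaining in an old reserve.} Only protected voters can lose, and each loses at most the increase of $d_i$ divided by $\eta$. A voter $i'$ newly counted in $d_i$ is a supporter of $w$ who had at most three winners and shares a winner other than $w$ with $i$. If $i'\in F_w$, then $i$ lies in $N(T)$ and has two winners, so $i$ is irregular. These pairs weigh at most $\gamma(w)$. Otherwise $i'$ is irregular and has at most two winners besides $w$. By (P), these pairs weigh at most $8\alpha(w)$. The loss is at most $(\gamma(w)+8\alpha(w))/\eta$.
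\end{enumerate}
The total loss is at most $(9\alpha(w)+2\gamma(w))/\eta$. By maximality, every removable $w$ satisfies $9\alpha(w)+2\gamma(w)\ge\eta^2/2$. By \eqref{eq:sums}, the number of removable winners is at most
\[
2\,(9\cdot45+2\cdot540)\,\delta t/\eta^3=2970\,\delta t/\eta^3<\lambda t.
\]

\textbf{Step 3: Rounding.}
For a three-element set $\tau\subseteq T$, let $h(\tau)$ be the weight of the regular voters whose winners are exactly $\tau$. Form a triple system on $T$ in which the multiplicity of $\tau$ is an integer nearest to $Dh(\tau)/3$. This multiplicity is at most $2Dh(\tau)/3$, so every degree is at most $8D/3\le3D$.

Let $w$ be non-removable, and let $G$ show that $F_w$ is fit. By \eqref{eq:fit}, all vertices of $G$ lie in $T\setminus\{w\}$. Consider any two distinct $x,y\in T\setminus\{w\}$, and let $j\ge0$ be the number of edges of $G$ joining them. Using \eqref{eq:fit} for all adjacent pairs and $\mu(F_w)\le3+\eta$, we obtain
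\[
3j/D-\beta\ \le\ h(\{w,x,y\})\ \le\ 3j/D+D\beta+\eta.
\]
Both error terms are smaller than $3/(2D)$, so $\{w,x,y\}$ has multiplicity $j$. Thus the link of $w$ is $G$, and $w$ is good. Fewer than $\lambda t$ vertices are bad, which contradicts $\defect(\LL)\ge\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}, Part 2]
Give each voter a budget of $k/n$, and let each candidate cost $1$. By Lemma~\ref{lem:hall} and the max-flow min-cut theorem, all members of $W$ can be paid for by their supporters. As long as the supporters of some loser have at least $1$ left in total, let them buy that loser. The total budget is $k$, so at most $k$ candidates are bought. Fill any remaining seats arbitrarily, and call the resulting committee $W^*$.

Let $c\notin W^*$, and let $N'\subseteq N_c$ weigh at least $\ell$. This group has less than $1$ left, so it spent more than $\ell-1$. It therefore paid for at least $\ell$ candidates, and $W^*$ satisfies PJR+. A claim against $W^*$ would be a claim against its subset $W$, which Lemma~\ref{lem:noclaim} excludes.
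\end{proof}

\section{Incompatible Proportionality Notions}\label{sec:incompatible}

We now apply Theorem~\ref{thm:transfer} to small lists. The following criterion makes their defect easy to bound.

\begin{lemma}\label{lem:seventh}
If no triple system has a triple whose three vertices are all good, then $\defect(\LL)\ge1/7$.
\end{lemma}

\begin{proof}
Consider a system with $g$ good vertices, $b$ bad vertices, and degrees at most $3D$. Each triple contains a bad vertex, so there are at most $3Db$ triples. Each triple has at most two good vertices, and good vertices have degree $D$. Hence $Dg\le6Db$.
\end{proof}

For instance, consider the path of Example~\ref{ex:path}, and call the three pairs within a triple its \emph{sides}. At a good vertex of a triple, one side lies in two triples and the other in one. This cannot hold at all three vertices. So the notion of Example~\ref{ex:path} is satisfiable at some rate below $1$.

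\begin{theorem}\label{thm:incompatible}
For every $t\ge2$, there are $t$ satisfiable pattern notions that are pairwise incompatible and that are all incompatible with EJR+.
\end{theorem}

\begin{proof}
\textbf{Part 1: Pairwise incompatibility.}
Number the pairs from $\{1,\dots,t\}$ by $\nu=1,\dots,P$. To pair $\nu$, assign the quadruple
\[
\nu,\qquad P+\nu,\qquad 3P+1-\nu,\qquad 4P+1-\nu.
\]
All $4P$ numbers are distinct, and each quadruple has sum $D=8P+2$. Up to isomorphism, there are three $4$-cycles whose edge multiplicities form a given quadruple. For each pair $p<q$, put one of its cycles into $\LL_p$ and the other two into $\LL_q$.

Suppose that a triple $\tau$ has three vertices that are good for $\LL_p$. The multiplicity of $\tau$ determines a quadruple, which all three links use. Each side of $\tau$ lies in exactly one other three-element set of positive multiplicity. Call this multiplicity the \emph{partner} of the side. Any two sides meet in a vertex, and thus have different partners. In the link of a vertex, the multiplicity of $\tau$ lies between the partners of the two sides at that vertex. Hence the three links are the three different cycles. But $\LL_p$ contains at most two of them, so $\tau$ does not exist. By Lemma~\ref{lem:seventh} and Theorem~\ref{thm:transfer}, $f_{\LL_p,\theta}$ is satisfiable for $\theta=1-\delta(1/7,D)$.

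For $p<q$, take the eight faces of an octahedron. Assign the quadruple of $\{p,q\}$ as multiplicities to the four pairs of opposite faces. Every link is a $4$-cycle with these four multiplicities, so this system is perfect for $\LL_p\cup\LL_q$. By Theorem~\ref{thm:transfer}, the notion $f_{\LL_p,\theta}\cap f_{\LL_q,\theta}=f_{\LL_p\cup\LL_q,\theta}$ is unsatisfiable.

\textbf{Part 2: Incompatibility with EJR+.}
Let $G\in\LL_p$ have vertex set $V$. For $r=1,2,3$, introduce candidates $c^r$ and $x^r$ for $x\in V$. For each edge $xy$, introduce ballots $\{c^r,x^r,y^r\}$ of weight $3\theta/D$. For each $x\in V$, add the ballot $\{x^1,x^2,x^3\}$, with the weight that brings the supporters of each $x^r$ to weight $3$.

This gadget has $3|V|+3$ candidates and total weight $3|V|+3\theta$. Take enough disjoint copies that the total weight is at most $k=|C|-1$, and add empty ballots to reach $k$. A committee that omits some $c^r$ admits a claim. A committee that omits some $x^r$ violates EJR+ with $\ell=3$.
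\end{proof}

Hence no satisfiable notion refines all satisfiable notions that obey the five axioms. Since core+ implies EJR+ \citep{BGP26}, the notions above are also incompatible with core+. Moreover, a voting rule can satisfy at most one of the $t$ notions. So for every finite collection of rules, some satisfiable pattern notion is violated by all of them.

\section{Undecidability}\label{sec:undecidable}

We turn to our main result. A \emph{test} consists of a finite set $S$, a finite subset $K$ of the free group on $S$, and a family $\mathcal A$ of subsets of $K$. An \emph{action} assigns to each element of $S$ a permutation of a finite non-empty set $X$, and thereby lets the whole free group act on $X$. A point $x\in X$ \emph{passes} the test if $\{a\in K:ax=x\}\in\mathcal A$.

\begin{theorem}[\citealp{BCLV24,BCV24}]\label{thm:tests}
There is an algorithm that maps a Turing machine $M$ to a test and a rational $\varepsilon\in(0,1]$ with the following properties. If $M$ halts, there is an action in which every point passes. If $M$ does not halt, then in every action at least an $\varepsilon$-fraction of the points fail.
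\end{theorem}

This statement combines the reduction from machines to tailored games \citep{BCV24} with the reduction from tailored games to subgroup tests \citep{BCLV24}. In those papers, a subgroup test draws one of finitely many conditions on the stabilizer of a point at random. We impose all conditions of positive probability at once. This preserves perfect actions and cannot lower the probability of failure.

\subsection{Encoding Tests as Lists}

\begin{lemma}\label{lem:encode}
From a Turing machine $M$, one can compute lists $\LL_0,\LL_1,\LL_2$ with a common $D$ and a rational $\lambda\in(0,1/7]$ such that, for $\LL=\LL_0\cup\LL_1\cup\LL_2$:
\begin{enumerate}
\item if $M$ halts, then $\LL$ has a perfect triple system;
\item both $\LL_0$ and $\LL_1\cup\LL_2$ have defect at least $1/7$;
\item if $M$ does not halt, then $\defect(\LL)\ge\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
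Take the test and $\varepsilon$ from Theorem~\ref{thm:tests}. Add a new generator $s_0$ to $S$. Enlarge $K$ to the set of all reduced words up to some length that is at least one, and let the test ignore the added words. Both properties of the test are preserved. If $M$ halts, we may further assume that $s_0$ has no fixed point in the passing action: take two copies of that action and let $s_0$ swap them. We write $1$ for the empty word.

Call the elements of $Q=K\times K$ \emph{shapes}, and assign to them the numbers $1,2,4,\dots,2^{|Q|-1}$. For $\Lambda\subseteq Q$, let $\omega(\Lambda)$ be the sum of these numbers over $\Lambda$. Then $\omega(\Lambda)$ determines $\Lambda$. Set $D=\omega(Q)$ and $\lambda=\varepsilon/(7D)^9$. A non-empty set $\Lambda\subseteq Q$ has
\begin{itemize}
\item \emph{kind $\{0,1\}$} if $\Lambda=B\times K$ for some $B\subsetneq K$;
\item \emph{kind $\{0,2\}$} if $\Lambda=K\times B$ for some $B\subsetneq K$;
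\item \emph{kind $\{1,2\}$} if $\Lambda$ contains no set $\{a\}\times K$ and no set $K\times\{b\}$.
\end{itemize}
No set has two kinds, and $Q$ itself has none.

A \emph{chart of color $j\in\{0,1,2\}$} consists, for each of the two colors $j'\ne j$, of a partition $\Pi_{j'}$ of $Q$ into blocks of kind $\{j,j'\}$. Its \emph{multigraph} has the blocks as vertices, and joins blocks $\Lambda,\Lambda'$ from different partitions by $\omega(\Lambda\cap\Lambda')$ edges. It has $D$ edges and at least four vertices. The chart is \emph{admissible} if its multigraph is connected and the following holds.
\begin{enumerate}
\item[(C0)] If $j=0$, then the block $K\times B$ of $\Pi_2$ with $1\in B$ satisfies $B\in\mathcal A$.
\item[(C1)] If $j=1$, then $(a,ba)$ and $(1,b)$ lie in the same block of $\Pi_2$ whenever $a,b,ba\in K$.
\end{enumerate}
Let $\LL_j$ consist of the multigraphs of the admissible charts of color $j$. These lists can be computed by enumeration.

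\textbf{Part 1.}
Take an action on $X$ in which all points pass and $s_0$ has no fixed point. The vertices are $X\times\{0,1,2\}$, and the second coordinate is the color. For $x\in X$ and each shape $(a,b)$, add $\omega(\{(a,b)\})$ copies of the triple
\[
\{(x,0),\ (ax,1),\ (bx,2)\}.
\]
For each shape, every vertex $v$ lies in exactly one of the triples added for that shape. For each color $j'$ other than that of $v$, group the shapes according to the vertex of color $j'$ in this triple.

The block belonging to $(x,0)$ and $(y,1)$ is $\{a:ax=y\}\times K$. The block belonging to $(x,0)$ and $(z,2)$ is $K\times\{b:bx=z\}$. The block belonging to $(y,1)$ and $(z,2)$ is $\{(a,b):a^{-1}y=b^{-1}z\}$. These have the required kinds, because $1,s_0\in K$ and $s_0$ has no fixed point. We thus obtain a chart, and the link of $v$ is its multigraph.

For color $0$, every block of one partition meets every block of the other. For colors $1$ and $2$, one block contains all shapes $(a,a)$, and so meets every block of the other partition. In both cases the multigraph is connected. Condition (C0) holds since every point passes. Condition (C1) holds at $(y,1)$ since both shapes lead to $(by,2)$. So the system is perfect.

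\textbf{Part 2.}
Consider any triple system. For each good vertex, fix an admissible chart and an isomorphism between its multigraph and the link. Give the vertex the color of this chart.

A triple $\tau$ containing a good vertex has multiplicity $\omega(\Lambda_\tau)$ for a unique $\Lambda_\tau\subseteq Q$. If $v$ is good, the sets $\Lambda_\tau$ with $v\in\tau$ are the non-empty intersections of blocks from its two partitions. In particular, they partition $Q$. The block corresponding to a neighbor $v'$ is the union of the $\Lambda_\tau$ over the triples containing $v$ and $v'$. This description is symmetric in $v$ and $v'$, so the kind of this block is a property of the side $\{v,v'\}$.

At a good vertex of a triple, the two sides have different kinds, and the common element of these kinds is the color of the vertex. If all three vertices are good, the three sides thus have three different kinds. Consequently:
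\begin{enumerate}
\item[($*$)] In a triple of good vertices all three colors occur, and the side between colors $j$ and $j'$ has kind $\{j,j'\}$.
\end{enumerate}
Applied to $\LL_0$ or to $\LL_1\cup\LL_2$, this shows that no triple has three good vertices. The second statement now follows from Lemma~\ref{lem:seventh}.

\textbf{Part 3.}
Suppose that a triple system on $V$ has degrees at most $3D$ and fewer than $\lambda|V|$ vertices that are bad for $\LL$. We construct an action in which less than an $\varepsilon$-fraction of the points fail. By Theorem~\ref{thm:tests}, this implies that $M$ halts.

Color the good vertices as in Part 2, and let $X$ be the set of those with color $0$. Two vertices are adjacent if they share a triple. A vertex is \emph{$r$-deep} if all vertices within distance $r$ of it are good. For a good vertex $v$, let $\tau(v;a,b)$ be the unique triple $\tau\ni v$ with $(a,b)\in\Lambda_\tau$.

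For a $1$-deep $x\in X$, let $z_b(x)$ be the vertex of color $2$ in $\tau(x;a,b)$. By ($*$) and the form of blocks of kind $\{0,2\}$, it does not depend on $a$. The map $z_b$ is injective, since $x$ is the vertex of color $0$ in $\tau(z_b(x);1,b)$. Hence
\[
\pi_b=z_1^{-1}\circ z_b
\]
is a partial injection on $X$. If $x$ is $3$-deep, then $\pi_b(x)$ is defined: it is the vertex of color $0$ in $\tau(z_b(x);1,1)$, and it lies within distance $2$ of $x$. Moreover, $\pi_b(x)=x$ if and only if $z_b(x)=z_1(x)$. So (C0) gives
\begin{equation}\label{eq:pass}
\{b\in K:\pi_b(x)=x\}\in\mathcal A.
\end{equation}

Next, let $x\in X$ be $5$-deep and $a\in K$. Let $y$ be the vertex of color $1$ in $\tau(x;a,b)$, and let $x'$ be the vertex of color $0$ in $\tau(y;1,b)$. By the form of blocks of kind $\{0,1\}$, neither depends on $b$. If $b,ba\in K$, then (C1) says that $\tau(y;a,ba)$ and $\tau(y;1,b)$ have the same vertex of color $2$. That is, $z_{ba}(x)=z_b(x')$. The case $b=1$ shows that $x'=\pi_a(x)$. Therefore
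\begin{equation}\label{eq:compose}
\pi_{ba}(x)=\pi_b(\pi_a(x))\qquad\text{whenever }a,b,ba\in K.
\end{equation}

Extend each $\pi_s$ with $s\in S$ to a permutation of $X$. This defines an action. If $x'\in X$ is $5$-deep, then $sx'=\pi_s(x')$. Also $s^{-1}x'=\pi_{s^{-1}}(x')$, because $\pi_s(\pi_{s^{-1}}(x'))=x'$ by \eqref{eq:compose}. Now let $x\in X$ be $7$-deep, so that every $\pi_a(x)$ is $5$-deep. Induction on the length of $a$, using \eqref{eq:compose}, gives $ax=\pi_a(x)$ for all $a\in K$. By \eqref{eq:pass}, $x$ passes.

It remains to count. A ball of radius $r$ has at most $(7D)^r$ vertices. So fewer than $(7D)^7\lambda|V|$ points fail, and at least half of all vertices are $1$-deep. By ($*$), each $1$-deep vertex is within distance $1$ of $X$, so $|X|\ge|V|/(14D)>0$. The fraction of failing points is thus less than $2(7D)^8\lambda<\varepsilon$.
\end{proof}

\subsection{Undecidability for Pattern Notions}

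\begin{theorem}\label{thm:main}
There is an algorithm that maps a Turing machine $M$ to two satisfiable pattern notions with the same rate, which are compatible if and only if $M$ does not halt. In particular, it is undecidable, given a list $\LL$ and a rate $\theta$, whether $f_{\LL,\theta}$ is satisfiable.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:encode} and set $\theta=1-\delta(\lambda,D)$. Since $\lambda\le1/7$, Theorem~\ref{thm:transfer} shows that $f_{\LL_0,\theta}$ and $f_{\LL_1\cup\LL_2,\theta}$ are satisfiable. Their intersection is the pattern notion $f_{\LL,\theta}$. If $M$ halts, then $\defect(\LL)=0$, and this notion is unsatisfiable. Otherwise $\defect(\LL)\ge\lambda$, and it is satisfiable.
\end{proof}

Let $\theta^*(\LL)$ be the infimum of the rates at which $f_{\LL,\theta}$ is satisfiable.

\begin{corollary}
The following statements hold.
\begin{enumerate}
\item No algorithm approximates $\theta^*(\LL)$, given $\LL$ and a positive rational precision.
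\item No computable function of $(\LL,\theta)$ bounds the size of a smallest instance on which an unsatisfiable $f_{\LL,\theta}$ accepts no committee.
\item If ZFC is consistent, there is a satisfiable pattern notion whose satisfiability cannot be proved in ZFC.
\end{enumerate}
\end{corollary}

\begin{proof}
For the list of Lemma~\ref{lem:encode}, we have $\theta^*(\LL)=1$ if $M$ halts, and $\theta^*(\LL)\le1-\delta(\lambda,D)$ otherwise. The gap is computable, which gives the first statement. A bound as in the second statement would let exhaustive search decide satisfiability. For the third, let $M$ search for a contradiction in ZFC. A proof that the resulting notion is satisfiable would prove the consistency of ZFC, which G\"odel's second incompleteness theorem rules out.
\end{proof}

\subsection{Undecidability for Refinements of EJR+}

In view of Theorem~\ref{thm:incompatible}, one might restrict attention to notions that imply EJR+. Undecidability persists if the rate is allowed to correspond to the Droop quota $n/(k+1)$. Let $\theta_k=k/(k+1)$, and let $g_\LL$ accept the committees that satisfy EJR+ and admit no $\theta_k$-claim. Proposition~\ref{prop:axioms} holds for $g_\LL$ with the same proof. (For $k=1$, no claim exists, since $3\theta_1$ exceeds the total weight.)

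\begin{theorem}\label{thm:droop}
The notion $g_\LL$ is satisfiable if and only if $\LL$ has no perfect triple system. Hence it is undecidable, given $\LL$, whether $g_\LL$ is satisfiable.
\end{theorem}

\begin{proof}
The second statement follows from the first and Lemma~\ref{lem:encode}.

Given a perfect system with $v$ vertices, take the vertices as candidates, take one voter for each of the $vD/3$ triples, and set $k=v-1$. Each voter weighs $3\theta_k/D$. So the candidate omitted by any committee has a claim.

Conversely, consider an instance on which $g_\LL$ accepts no committee. Then $|C|>k$. Let $\kappa=1/(2k)$ and
\[
\psi(u)=\sum_{j=1}^u\frac1j+\frac\kappa3\min(u,3).
\]
The \emph{score} of a set $W$ is $\frac kn\sum_i\psi(|A_i\cap W|)$. Let $W$ be a committee of maximum score, let $c$ be a loser, and put $U=W\cup\{c\}$. The \emph{loss} of $w\in U$ is the decrease in score when $w$ is removed from $U$. Per unit of weight, a voter contributes at most $1+\kappa$ to the sum of all losses, with equality only if she approves exactly three members of $U$. By the choice of $W$, the loss of $c$ is the smallest. It is therefore at most $(1+\kappa)\theta_k<1$. An EJR+ violation with loser $c$ would make this loss at least $1$. So every committee of maximum score satisfies EJR+, and hence must admit a claim.

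Now let $c$ be the loser of a claim against $W$. Its claimants make the loss of $c$ at least $3\theta_k(1+\kappa)/3$, so equality holds throughout. Thus every voter approves exactly three members of $U$, and all losses are equal. It follows that each $w\in U$ has $\mu(N_w)=3\theta_k$ and that $U\setminus\{w\}$ has maximum score.

Take a claim against $U\setminus\{w\}$, with multigraph $G_w$. Its claimants have at most two winners, so they lie in $N_w$. Comparing weights, every member of $N_w$ has total share $1$. Each of them has exactly two winners, which must be the ends of her edges. Hence the voters with $A_i\cap U=\{w,x,y\}$ weigh $3\theta_k/D$ times the number of edges joining $x$ and $y$ in $G_w$. This number therefore depends only on the set $\{w,x,y\}$. Using these numbers as multiplicities gives a triple system on $U$ in which each $w$ has link $G_w$. It is perfect.
\end{proof}

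\section{Discussion, Limitations, and Future Work}

With merge-proofness, the axioms of \citet{DP26} leave a single notion. Without it, they leave a class in which satisfiable notions contradict one another and satisfiability is undecidable. Any theorem that identifies a strongest satisfiable notion, or gives an algorithmic criterion for satisfiability, must therefore assume more than these axioms. Polynomial-time verification, invariance under replication, and complaints about a single loser are not enough.

Our results have three limitations. Firstly, our notions are constructed for the proofs, and the rates we guarantee are very close to $1$. We do not propose them for use in elections. It would be interesting to determine $\theta^*$ for a small list, such as that of Example~\ref{ex:path}.

Secondly, pattern notions depend on which winners the voters approve, and not only on how many. Our results thus say nothing about notions that satisfy the independence of approval swaps axiom of \citet{DP26}.

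Thirdly, for refinements of EJR+, our proof needs claims that exactly reach the Droop quota. Part 2 of the proof of Theorem~\ref{thm:incompatible} applies to every non-empty list and every fixed rate below $1$, so such rates cannot be used instead. We do not know whether patterns with several losers give a version of Theorem~\ref{thm:droop} that avoids ties, or whether undecidability extends to refinements of the core.

\end{document}
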